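# On the Linear Relaxation of the $p$-Median Problem with Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standard linear relaxation of the $p$-median problem with $n$ sites, about $dn$ customers, and independent, identically distributed assignment costs whose density has an exponential lower tail, as in the logit model. We determine a sharp threshold $\alpha^*(d)$ for the ratio $p/n$. Below it, the integrality gap is linear in $n$. Above it, the gap is $o(n)$, and we compute the limiting probability, averaged over $p$ in an interval, that the relaxation has an integral optimum. This probability is a product of two explicit factors, one for each of the two obstructions to integrality found by Baïou and Barahona.

## 1. INTRODUCTION

Let $V_1$ be a set of $m$ *customers*, let $V_2$ be a set of $n$ *sites*, and let $c(u,v)$ be the cost of serving $u$ from $v$. In the $p$-median problem one opens $p$ sites and assigns every customer to an open site at minimum total cost. The usual relaxation minimizes $\sum c(u,v)x(u,v)$ subject to

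$$\sum_{v} y(v)=p, \tag{1}$$

$$\sum_{v}x(u,v)=1\qquad \forall u\in V_1, \tag{2}$$

$$0\le x(u,v)\le y(v)\le 1\qquad \forall u\in V_1,\ v\in V_2. \tag{3}$$

Let $P$ be the polytope defined by (2)–(3). Minimizing $\sum cx+\lambda\sum y$ over $P$ gives the relaxation of the uncapacitated facility location problem, which we call $\mathcal L(\lambda)$. We write $IP_p$, $LP_p$ and $IP(\lambda)$, $LP(\lambda)$ for the integer and linear optimal values of the two problems, after subtracting $\sum_u\min_v c(u,v)$.

It has long been observed that these relaxations often have integral optima. ReVelle [12] called them *integer-friendly*. Baïou and Barahona [5] determined the graphs of allowed assignments for which integrality holds for all costs and all $p$. In the bipartite case [5, Theorem 42], once the sites that are forced open are removed, there are two obstructions:

- an *odd cycle*, that is, a cycle through an odd number of sites, together with one further site;
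- the graph $H$, in which one site is linked to three others through three distinct customers.

When every assignment is allowed, both obstructions are abundant. The question is then how often the costs bring one of them into play. We answer it for a model with no planted solution.

Ahn, Cooper, Cornuéjols and Frieze [1] estimated the gap in several random models with $p=o(n/\log n)$. Integrality with high probability is known for well separated planted clusters [4, 7]. For independent costs and $p$ proportional to $n$, we know of no earlier threshold and no earlier formula for the probability of integrality.

Throughout, $m/n\to d\in(0,\infty)$, and the costs are independent with a common density $f$ such that

$$e^{-t}f(t)\to C\in(0,\infty)\quad\text{as }t\to-\infty .$$

Up to scaling, this covers the logit model (where $-c$ is Gumbel), logistic costs, and logarithms of uniform costs. We assume $p/n<1-e^{-d}$ in the limit. Beyond that value, with high probability every customer can have its cheapest site.

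Now we define the parameters. For $\lambda,\mu>0$ let $K$ and $L$ be independent Poisson variables with means $\mu$ and $\lambda$, and put $P_j=\Pr(K-L=j)$. Given $\lambda$, choose the unique $\mu$ with $\mu\Pr(K\ge L)=d$, and set

$$\theta=\Pr(K\ge L),\qquad \alpha=\Pr(K>L),\qquad R=\mu P_{-1}/\theta,\qquad h=P_0/\theta .$$

Lemma 4 shows that $\alpha$ decreases from $1-e^{-d}$ to $0$ as $\lambda$ grows. So all these quantities may be viewed as functions of $\alpha$. It also shows that $R=1$ at exactly one value $\lambda^*$. Let $\alpha^*=\alpha(\lambda^*)$. For $d=1$, numerically $\alpha^*\approx0.256$.

**Theorem 1.** *Let $p/n\to\alpha$.*

- *(i) If $\alpha^*<\alpha<1-e^{-d}$, then $IP_p/n$ and $LP_p/n$ both converge in probability to $d\log(1/\theta)-\theta R$.*
- *(ii) If $0<\alpha<\alpha^*$, then there is $\epsilon>0$ such that $IP_p-LP_p\ge\epsilon n$ with high probability.*

For $\alpha>\alpha^*$ consider the following branching process. The root has $\mathrm{Bin}(K,h)$ children, with $K$ conditioned on $K=L+1$. Every other individual has $\mathrm{Bin}(K,h)$ children, with $K$ conditioned on $K=L$. The latter law has mean $R<1$. Let $N$ be the total size, and let $\sigma$ be the number of individuals in even generations minus the number in odd generations. Define

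$$q_1=e^{R}\sqrt{\frac{1-R}{1+R}},\qquad q_2=\frac{E[\,|\sigma|/N\,]}{E[\,\sigma^2/N\,]}.$$

Both numbers lie strictly between $0$ and $1$. Put $q=q_1q_2$ for $\alpha>\alpha^*$ and $q=0$ for $\alpha\le\alpha^*$. Our main result is the following.

**Theorem 2.** *Let $0<\alpha_1<\alpha_2<1-e^{-d}$. Choose $p$ uniformly among the integers in $[\alpha_1n,\alpha_2n]$, independently of the costs. The probability that the relaxation (1)–(3) has an integral optimal solution converges to*

$$\frac1{\alpha_2-\alpha_1}\int_{\alpha_1}^{\alpha_2}q(\alpha)\,d\alpha .$$

The factor $q_1$ is the probability that no odd cycle makes $\mathcal L(\lambda)$ fractional. The factor $q_2$ is the proportion of values of $p$ that are not skipped as $\lambda$ varies. A value is skipped when a tree with $|\sigma|\ge2$ changes state all at once, and every such tree contains $H$.

For the facility location problem no averaging is needed.

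**Theorem 3.** *Fix $\lambda>0$. The probability that $\mathcal L(\lambda)$ has an integral optimal solution converges to $q_1$ if $\lambda<\lambda^*$, and to $0$ if $\lambda>\lambda^*$.*

We do not treat metric costs or the point $\alpha=\alpha^*$ in Theorem 1, and we do not prove Theorem 2 for an individual sequence of values of $p$.

Several of our tools come from earlier work. We use the objective method [2, 3], and the uniqueness criterion for a two-step recursion that Gamarnik, Nowicki and Swirszcz [10] applied to weighted stable sets. Our recursion is min-sum message passing, as in [9]. For stable sets, its relation to the linear relaxation was studied in [13]. Section 3.1 is an interpolation in the manner of Franz and Leone [8]. Takabe and Hukushima [15] used half-integral states in a non-rigorous analysis of vertex cover and hitting set, and predicted that those relaxations fail where replica symmetry breaks.

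Section 2 collects preliminary facts, and Section 3 proves Theorem 1. Section 4 treats odd cycles and proves Theorem 3. Section 5 treats trees, and Section 6 completes the proof of Theorem 2.

## 2. PRELIMINARIES

Error terms $o(n)$ for random quantities are meant in probability.

### 2.1. Poisson variables

For fixed $\lambda$ and arbitrary $\mu$, let $\Theta(\mu)=\Pr(K\ge L)$. Let $S$ be a sum of $K$ independent exponential variables of mean one, and put $r=\lambda-S$. View $S$ as the $K$-th arrival of a Poisson process that has $L$ arrivals in $[0,\lambda]$. This gives

$$\Pr(S>\lambda)=\Pr(K>L),\qquad E\,e^{-r^+}=\Theta(\mu),\qquad E[r^+e^{-r}]=P_{-1}=\Theta'(\mu). \tag{4}$$

Similarly $\Psi(\mu):=E(S-\lambda)^+=E(K-L)^+$, and $\Psi'=\Theta$. The sequence $(P_j)$ is strictly log-concave, and

$$\partial_\mu P_j=P_{j-1}-P_j,\qquad \partial_\lambda P_j=P_{j+1}-P_j,\qquad \mu P_{j-1}-\lambda P_{j+1}=jP_j. \tag{5}$$

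The parameter $\mu$ of Section 1 is the fixed point of the decreasing map $T=d/\Theta$, and $T'(\mu)=-R$.

**Lemma 4.**

- *(a) The function $\alpha(\lambda)$ decreases strictly from $1-e^{-d}$ to $0$, and $-\alpha'=P_1-h\mu P_0/(1+R)$.*
- *(b) If $R\le1$, then $\mu$ is the only fixed point of $T\circ T$.*
- *(c) There is $\lambda^*>0$ such that $R<1$ for $\lambda<\lambda^*$ and $R>1$ for $\lambda>\lambda^*$.*

*Proof.* (a) Differentiating $\mu\theta=d$ gives $\mu'=\mu h/(1+R)$. Also $\alpha'=-P_1+\mu'P_0$, which is the stated formula. By (5), $\theta R=\lambda P_1$ and $\mu P_0=P_1+\lambda P_2$. Hence

$$-\alpha'\theta(1+R)=P_1(\theta-P_0)+\lambda(P_1^2-P_0P_2)>0 .$$

As $\lambda\to0$ we have $\mu\to d$. As $\lambda\to\infty$ we have $\mu\to\infty$ and $\alpha\le d/\mu\to0$.

(b) We use the Schwarzian derivative, as in [14]. The product formula for Bessel functions gives $\Theta'(\mu)=\lambda e^{-\lambda-\mu}\prod_k(1+4\lambda\mu/j_k^2)$, where the $j_k$ are the positive zeros of $J_1$. Thus $(\log\Theta')''<0$, and $\Theta$ has negative Schwarzian derivative. So do $T$ and $U=T\circ T$. Equivalently, $(U')^{-1/2}$ is strictly convex.

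If $U$ has a fixed point $\mu_1\ne\mu$, then $T(\mu_1)$ is a fixed point on the other side of $\mu$. So $U'$ takes the value $1$ on both sides of $\mu$, and convexity gives $R^2=U'(\mu)>1$.

(c) We have $R=\lambda P_1/\theta\to0$ as $\lambda\to0$. For large $\lambda$ we have $T(2d)\ge2\lambda>2d$ and $T(2\lambda)\le2d$. Then $U$ maps $[d,2d]$ into itself and $\mu\notin[d,2d]$, so $R>1$ by (b).

It remains to show that $R'>0$ wherever $R=1$. Let $\kappa=P_0/P_{-1}$. From $R=\mu^2P_{-1}/d$ and (5),

$$(\log R)'=\frac{h(1+\lambda\kappa-\mu)}{1+R}+\kappa-1 .$$

When $R=1$ we have $\mu h=\kappa$ and $\lambda h\kappa=P_0^2/(P_{-1}P_1)>1$. So $2(\log R)'>h+\kappa-1$. Log-concavity gives $\theta-P_0\le\kappa\theta$, that is, $h+\kappa\ge1$. $\square$

Define

$$F(\lambda)=d\log(\mu/d)+d-\Psi(\mu).$$

The right side is stationary in $\mu$, so $F'=\alpha$, and $F(0+)=0$. Put $g(\mu)=\mu\Theta(\mu)-\Psi(\mu)$. Then $g=\lambda\Pr(K\ge L+2)$ and $g'=\mu\Theta'$. It follows that

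$$F=d\log(1/\theta)+g(\mu),\qquad F-\lambda\alpha=d\log(1/\theta)-\theta R. \tag{6}$$

### 2.2. The local structure

Add $\log(Cn)$ to every cost. The costs of one customer then converge, in total variation on each half-line $(-\infty,t]$, to a Poisson process of intensity $e^t\,dt$.

Fix $\Lambda$ at least as large as every opening cost under discussion. Let $G$ consist of the edges $(u,v)$ for which $c(u,v)$ exceeds the third smallest cost of $u$ by at most $\Lambda$. In $G$ the customers choose independent, uniformly random sets of sites. The sizes of these sets have uniformly exponential tails.

Let $\mathbb T$ be the following infinite tree. The costs from a site to its children form a Poisson process of intensity $d\,e^t\,dt$. The costs from a customer to its children form one of intensity $e^t\,dt$. The rule defining $G$ selects a locally finite forest in $\mathbb T$. We use two standard facts about sparse random graphs; see [3, 11] for the methods.

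- **(F1)** A ball of fixed radius in $G$, with its costs, converges in total variation to the corresponding ball in $\mathbb T$, and all moments of its size are bounded. Averages of functions of such balls, polynomially bounded in the size, converge in probability to their means on $\mathbb T$. The first sentence remains true for the unexplored part of $G$ after polylogarithmically many vertices have been explored.
- **(F2)** Let $\tau$ be a tree with $k$ customers. The expected number per site of copies of $\tau$ in $G$, with given costs, has limiting density $d^k\prod_e e^{c(e)}/|\mathrm{Aut}\,\tau|$. The vertices of $\tau$ carry independent families of descendants as in $\mathbb T$. For a cycle, the same formula gives the expected total number of copies. The numbers of cycles of given lengths, with given properties of their bounded neighborhoods, are asymptotically independent and Poisson.

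### 2.3. Prices

Consider the recursion

$$a_{u\to v}=\min_{v'\ne v}\big(c(u,v')+\pi_{v'\to u}\big),\qquad \pi_{v\to u}=\Big(\lambda-\sum_{u'\ne u}\big(a_{u'\to v}-c(u',v)\big)^+\Big)^+. \tag{7}$$

We call $\pi_{v\to u}$ a *price* and $(a_{u\to v}-c(u,v))^+$ a *saving*. Prices lie in $[0,\Lambda]$. Hence a minimum of $c+\pi$ over all sites but at most two is attained in $G$, and savings vanish outside $G$. So a bounded number of steps of (7) depends only on a ball in $G$.

On $\mathbb T$, suppose that the incoming prices are independent and identically distributed, with $Ee^{-\pi}=\theta'$. Then $e^{a}$ is exponential with mean $1/\theta'$. The positive savings at a site are a Poisson number, of mean $d\,Ee^a=d/\theta'$, of independent exponential variables of mean one. By (4), the outgoing price has $Ee^{-\pi}=\Theta(d/\theta')$.

For an interval $J=[\lambda^-,\lambda^+]\subset(0,\Lambda]$ we define *bounds of depth $t$*. Start with $\pi^-=0$ and $\pi^+=\lambda^+$. Compute $a^\pm$ from $\pi^\pm$ by (7), and compute the next $\pi^\pm$ from $\lambda^\pm$ and $a^\mp$. Repeat $t$ times. The intervals $[\pi^-,\pi^+]$ and $[a^-,a^+]$ shrink as $t$ grows and as $J$ shrinks.

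For $\lambda>0$ the constraints $y\le1$ are redundant in $\mathcal L(\lambda)$. A dual solution consists of numbers $a(u)$ and $\beta(u,v)\ge0$ with $a(u)\le c(u,v)+\beta(u,v)$ and $\sum_u\beta(u,v)=\lambda$. Complementary slackness says that $x(u,v)>0$ implies $a(u)=c(u,v)+\beta(u,v)$, and that $\beta(u,v)>0$ implies $x(u,v)=y(v)$.

**Lemma 5.** *Let $\lambda\in J$, and let $(x,y)$ and $(a,\beta)$ be optimal. At every depth:*

- *(a) if $x(u,v)>0$, then $\beta(u,v)\ge\pi^-_{v\to u}$ and $a(u)\le a^+_{u\to v}$;*
- *(b) if $x(u,v)<1$, then $\beta(u,v)\le\pi^+_{v\to u}$ and $a(u)\ge a^-_{u\to v}$;*
- *(c) if $y(v)>0$, then $\beta(u,v)\le(a^+_{u\to v}-c(u,v))^+$ for all $u$;*
- *(d) if $y(v)<1$, then $\beta(u,v)\ge(a^-_{u\to v}-c(u,v))^+$ for all $u$.*

*Proof.* The claims on $\beta$ in (a) and (b) hold at depth $0$. Assume them at depth $t$.

If $x(u,v)>0$, every $v'\neq v$ has $x(u,v')<1$, so $a(u)\le c(u,v')+\pi^+_{v'\to u}$. If $x(u,v)<1$, some $v'\ne v$ has $x(u,v')>0$, so $a(u)\ge c(u,v')+\pi^-_{v'\to u}$. This gives the claims on $a(u)$.

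In (c), if $\beta(u,v)>0$ then $x(u,v)>0$, so $\beta(u,v)=a(u)-c(u,v)$ and (a) applies. In (d) we have $x(u,v)<1$, and we apply (b) to $\beta(u,v)\ge a(u)-c(u,v)$.

Finally, use $\beta(u,v)=\lambda-\sum_{u'\ne u}\beta(u',v)$. If $x(u,v)>0$, then (c) gives the lower bound at depth $t+1$. If $x(u,v)<1$ and $\beta(u,v)>0$, then $y(v)<1$, and (d) gives the upper bound. $\square$

Let $S^\pm(v)=\sum_u(a^\pm_{u\to v}-c(u,v))^+$. The lemma gives three tests:

$$S^+(v)<\lambda\Rightarrow y(v)=0,\qquad S^-(v)>\lambda\Rightarrow y(v)=1,\qquad c(u,v)+\pi^-_{v\to u}>a^+_{u\to v}\Rightarrow x(u,v)=0. \tag{8}$$

**Lemma 6.** *Let $\lambda<\lambda^*$. On $\mathbb T$, as $t\to\infty$ and $J\downarrow\{\lambda\}$, the upper and lower bounds converge almost surely to common limits, and the limiting prices have $Ee^{-\pi}=\theta$. In the finite problem, every optimum of $\mathcal L(\lambda)$ has $o(n)$ fractional sites and satisfies $\sum y=\alpha(\lambda)n+o(n)$.*

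*Proof.* For fixed $t$ the bounds are continuous in $\lambda^\pm$, so we may take $J=\{\lambda\}$. The numbers $\mu_t^\pm=d/Ee^{-\pi^\pm}$ are monotone in $t$ and satisfy $\mu^\pm_{t+1}=T(\mu_t^\mp)$. By Lemma 4(b) both converge to $\mu$. Since the bounds are ordered, their limits coincide almost surely. The last sentence follows from (8), (F1), (4) and $\Pr(S=\lambda)=0$. $\square$

We call these limits the *exact* values at $\lambda$.

### 2.4. Two polyhedral facts

**Lemma 7.** *Every fractional vertex $(x,y)$ of $P$ has an odd cycle on which $x>0$ and $0<y<1$.*

*Proof.* Delete the edges with $x=0$, and split each site with $y=1$ into copies of degree one, as in [5, Lemmas 7 and 8]. We obtain a fractional vertex of the polytope (2)–(3) of the new graph. That polytope is integral if the graph has no odd cycle [6]. No cycle passes through a site of degree one. $\square$

**Lemma 8.** *Almost surely, for every $\lambda>0$, the optimal face of $\mathcal L(\lambda)$ is either a vertex or an edge on which $\sum y$ is not constant.*

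*Proof.* On an optimal face $y(v)=\max_u x(u,v)$, so the projection to $x$ is injective. Write $s_i=\sum y_i$. Two optimal vertices with $s_1=s_2$ satisfy $c\cdot(x_1-x_2)=0$. Three optimal vertices satisfy

$$c\cdot\big[(s_3-s_1)(x_2-x_1)-(s_2-s_1)(x_3-x_1)\big]=0.$$

Since $P$ has finitely many vertices, almost surely such equations hold only when the vector multiplying $c$ is zero. This is impossible for distinct vertices of the face. $\square$

A value of $\lambda$ whose optimal face is an edge is a *breakpoint*. The change of $\sum y$ along that edge is its *jump*.

## 3. PROOF OF THEOREM 1

Adding a customer increases $IP(\lambda)$ and $LP(\lambda)$ by an amount in $[0,\lambda]$. By the bounded differences inequality, both are within $o(n)$ of their means.

### 3.1. Integral solutions

**Lemma 9.** *For every $\lambda>0$, $IP(\lambda)\ge nF(\lambda)-o(n)$.*

*Proof.* For $s\in[0,1]$, take a Poisson number of customers with mean $sdn$, and a Poisson number of *rebates* with mean $(1-s)\mu n$. A rebate lowers the opening cost of a uniformly random site by an exponential amount of mean one. Let $Z(s)$ be the expected optimum over nonempty sets of open sites, normalized as before.

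Let $\pi_v\in[0,\lambda]$ be the extra cost of forcing $v$ open, and let $\hat\theta=\frac1n\sum_v e^{-\pi_v}$. A new rebate $b$ at $v$ lowers the optimum by $(b-\pi_v)^+$, which has mean $\hat\theta$. A new customer $u$ raises it by

$$\min_v(c(u,v)+\pi_v)-\min_v c(u,v).$$

This has mean $-\log\hat\theta$ if $e^c$ is exactly exponential. It is bounded and depends only on the edges of $u$ in $G$. So in general its mean is $-\log\hat\theta+o(1)$, uniformly in $\pi$. Therefore

$$Z'(s)=nE[-d\log\hat\theta+\mu\hat\theta]+o(n)\ge n\big(d\log(\mu/d)+d\big)-o(n).$$

Also $Z(0)\ge-n\Psi(\mu)$ and $Z(1)=E\,IP(\lambda)+o(n)$. $\square$

### 3.2. Fractional solutions

**Lemma 10.** *Let $\varphi(\lambda)=\limsup E\,LP(\lambda)/n$. Then $\varphi(\lambda)\le F(\lambda)$ for all $\lambda>0$, with strict inequality if $\lambda>\lambda^*$.*

*Proof.* We let each site sell two halves, at prices $\pi^1\le\pi^2$, and let each customer buy the two cheapest halves. Let $a^1_{u\to v}\le a^2_{u\to v}$ be the two smallest of the numbers $c(u,v')+\pi^i_{v'\to u}$, over $v'\ne v$ and $i=1,2$. Define $\pi^i_{v\to u}$ from $a^{3-i}$ by (7).

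Put $x^i(u,v)=1$ if $c(u,v)+\pi^i_{v\to u}<a^{3-i}_{u\to v}$, and put $y^i(v)=1$ if $\sum_u(a^{3-i}_{u\to v}-c(u,v))^+>\lambda$. Otherwise these variables are zero. Then $x^i\le y^i$, and in the absence of ties between different sites, $x=(x^1+x^2)/2$ satisfies (2).

*Step 1: the recursion on $\mathbb T$.* Let the incoming pairs of prices be independent with law $\nu$, and put $\theta_i=Ee^{-\pi^i}$. Counting Poisson points gives

$$\Pr(e^{a^1}>z)=e^{-\theta_1z},\qquad \Pr(e^{a^2}>z)=e^{-\theta_1z}\big(1+(\theta_1-\theta_2)z\big). \tag{9}$$

So the outgoing pair has $Ee^{-\pi^i}=\Theta(\mu_i)$, where $\mu_i=d\,Ee^{a^{3-i}}$. Explicitly,

$$\mu_1=d(2\theta_1-\theta_2)/\theta_1^2,\qquad \mu_2=d/\theta_1. \tag{10}$$

Suppose that $\mu_1\ge\mu_2$ solve (10) with $\theta_i=\Theta(\mu_i)$. The laws on $\{0\le\pi^1\le\pi^2\le\lambda\}$ with these values of $\theta_1,\theta_2$ form a nonempty compact convex set. The recursion maps this set continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point $\nu$.

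*Step 2: the cost.* By (9), the average of the two cheapest offers to a customer exceeds its smallest cost by $-\log\theta_1+\frac12(1-\theta_2/\theta_1)$ in expectation. These offers include the prices. Per site, the expected total of $x^i\pi^i$ is

$$d\int e^c\,E\big[\pi^i;\ c<a^{3-i}-\pi^i\big]\,dc=\mu_iE[\pi^ie^{-\pi^i}]=\mu_iP_{-1}=\lambda P_1 ,$$

where $P_j$ is evaluated at $\mu_i$. Also $\lambda Ey^i-\lambda P_1=g(\mu_i)$. So the expected cost per site is

$$\Phi(\mu_1,\mu_2)=d\Big(-\log\theta_1+\frac12-\frac{\theta_2}{2\theta_1}\Big)+\frac{g(\mu_1)+g(\mu_2)}2 .$$

*Step 3: the finite graph.* Fix $t$. Place independent $\nu$-distributed pairs on the sites at distance $2t+1$ from a customer $u$, and run the recursion towards $u$. Let $x_t(u,\cdot)$ be the mean of $x(u,\cdot)$ over these pairs. In $G$, use this rule if the ball is a tree, and otherwise assign $u$ to its cheapest site. With $y_t(v)=\max_ux_t(u,v)$ we obtain a point of $P$. Since $\nu$ is a fixed point, its assignment cost is asymptotically that of Step 2.

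To bound $y_t$, do the same on $\mathbb T$ from a site $v$, placing the pairs at distance $2t$. This gives numbers $x'_t(u,v)\le y'_t(v)$ with $Ey'_t=E(y^1+y^2)/2$.

Now root $\mathbb T$ at the edge $(u,v)$. By Kolmogorov's extension theorem we can put prices on all edges directed towards $(u,v)$ so that the recursion holds, and so that the pairs at any fixed depth are independent, have law $\nu$, and are independent of the costs above them. Then $x_t(u,v)$ and $x'_t(u,v)$ are conditional expectations of the same variable, given increasing parts of $\mathbb T$ that exhaust it. By martingale convergence they have the same limit.

Since $v$ has finite degree in $G$, we get $\limsup_tEy_t\le E(y^1+y^2)/2$. With (F1), this proves $\varphi(\lambda)\le\Phi(\mu_1,\mu_2)$.

*Step 4: choosing $\mu_1,\mu_2$.* The pair $(\mu,\mu)$ solves (10), and $\Phi(\mu,\mu)=F$ by (6). This proves $\varphi\le F$.

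Now assume $R>1$. Regard $\Phi$ as a function on $0\le\mu_2\le\mu_1\le M$, where $\theta_i=\Theta(\mu_i)$ and $M>2de^\lambda$. Its partial derivatives are

$$\partial_1\Phi=\tfrac12\Theta'(\mu_1)\Big(\mu_1-\frac{d(2\theta_1-\theta_2)}{\theta_1^2}\Big),\qquad \partial_2\Phi=\tfrac12\Theta'(\mu_2)\Big(\mu_2-\frac d{\theta_1}\Big).$$

On the diagonal, the minimum is attained at $(\mu,\mu)$. The Hessian there is

$$\tfrac12\Theta'(\mu)\begin{pmatrix}1&R\\R&1\end{pmatrix},$$

which is negative in the direction $(1,-1)$. So the minimum of $\Phi$ is less than $F$ and is attained off the diagonal. It is not attained at $\mu_2=0$, where $\partial_2\Phi<0$, nor at $\mu_1=M$, where $\partial_1\Phi>0$. Hence it is attained at a critical point, which is a solution of (10). $\square$

### 3.3. From opening costs to a fixed number of sites

Let $p/n\to\alpha=\alpha(\lambda_0)$ and put $D=F(\lambda_0)-\lambda_0\alpha$. By Lemma 9,

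$$IP_p\ge IP(\lambda_0)-\lambda_0p\ge nD-o(n).$$

Suppose $\lambda_0<\lambda^*$. For $\lambda<\lambda^*$, take an optimum of $\mathcal L(\lambda)$ and open every site with $y>0$. By Lemma 6 this opens $\alpha(\lambda)n+o(n)$ sites and raises the cost by at most $o(n)$. With Lemmas 9 and 10 we get $LP(\lambda)=nF(\lambda)+o(n)$. Thus $LP_p\ge LP(\lambda_0)-\lambda_0p=nD+o(n)$.

For $\lambda\in(\lambda_0,\lambda^*)$ the rounded solution has fewer than $p$ open sites with high probability. Hence $IP_p\le n(F(\lambda)-\lambda\alpha(\lambda))+o(n)$. Letting $\lambda\downarrow\lambda_0$ and using (6) proves (i).

Suppose $\lambda_0>\lambda^*$. By duality, $LP_p=\max_{\lambda\in\mathbb R}(LP(\lambda)-\lambda p)$. The function being maximized is concave, vanishes at $0$, and is nonpositive for $\lambda<0$. Since $F'\to0$, we can choose $\Lambda$ with $F(\Lambda)-\Lambda\alpha<0$. Then with high probability the maximum is attained in $[0,\Lambda]$. The functions $LP(\lambda)/n$ and $\varphi$ are $1$-Lipschitz, so

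$$LP_p\le n\max_{0\le\lambda\le\Lambda}(\varphi(\lambda)-\lambda\alpha)+o(n).$$

The function $F(\lambda)-\lambda\alpha$ attains its maximum $D$ only at $\lambda_0$, and $\varphi(\lambda_0)<F(\lambda_0)$. So the displayed maximum is less than $D$. This proves (ii). $\square$

## 4. ODD CYCLES

From now on $\lambda<\lambda^*=\Lambda$. Let $Q$ be a cycle, or a path whose ends are sites. For its customers $u$ and its interior sites $v$, put

$$A^\pm(u)=\min_{(u,v')\notin Q}\big(c(u,v')+\pi^\pm_{v'\to u}\big),\qquad r^\pm(v)=\lambda^\pm-\sum_{(u',v)\notin Q}\big(a^\mp_{u'\to v}-c(u',v)\big)^+ .$$

We say that $Q$ *passes*, for $t$ and $J$, if there are numbers $a(u)$ such that, for all edges $(u,v)$ and all interior sites $v$ of $Q$,

$$c(u,v)\le a(u)\le A^+(u),\qquad r^-(v)\le\sum_{(u,v)\in Q}\big(a(u)-c(u,v)\big)\le r^+(v). \tag{11}$$

A passing $Q$ lies in $G$, and its subpaths between sites also pass. By Lemmas 5 and 7, a fractional vertex that is optimal for some $\lambda'\in J$ yields a passing odd cycle.

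In the local limit, let $A(u)$ and $r(v)$ be the exact values. By Lemma 6 and compactness, $Q$ passes for all $t$ and all $J\ni\lambda$ if and only if (11) is solvable with the exact values. In that case we call $Q$ *exact*.

We shall integrate over the costs using the variables $a(u)$ and $\beta(u,v)=a(u)-c(u,v)$. By (F2), a customer of $Q$ then carries the density $d\,e^{2a(u)}$ and an edge carries $e^{-\beta}$. The resulting factors for a customer and for an interior site are

$$d\,E\int_{-\infty}^{A}e^{2a}\,da=\frac d{\theta^2},\qquad E\big[r^+e^{-r}\big]=P_{-1}. \tag{12}$$

Their product is $R$.

A *block* is a path with $b$ customers whose ends are sites.

**Lemma 11.** *There are $b$, $t$ and an interval $J$ with $\lambda$ in its interior such that the expected number of passing blocks starting at the root of $\mathbb T$ is less than $1/3$.*

*Proof.* Let $M_b$ be the expected number of exact blocks. By dominated convergence, it suffices to show that $M_b\to0$.

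Given $a(u_1)$ for the first customer, the equations at the interior sites determine the other $a(u)$, with slopes $\pm1$. So for an exact block there is an interval of values of $a(u_1)$, of length $2\delta$, on which $c-\delta\le a\le A+\delta$ throughout the block.

Integrate over $a(u_1)$ and the costs. As new variables take all the $a(u)$, one $\beta$ at each interior site, and the $\beta$ of the two end edges. This change is unimodular. As in (12),

$$2\delta M_b\le e^{2\delta}\Big(\frac{e^{2\delta}d}{\theta^2}\Big)^b\Big(E\big[(r+2\delta)^+e^{-r}\big]\Big)^{b-1}.$$

Since $R<1$, for small fixed $\delta$ the right side decreases geometrically in $b$. $\square$

**Lemma 12.** *For these $t$ and $J$, the length of the longest passing cycle of $G$ is bounded in probability.*

*Proof.* Whether a block passes depends only on its *region*. This consists of the block and the walks of bounded length that leave its customers and interior sites, where each customer met is taken with all its edges in $G$.

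With high probability $G$ has maximum degree at most $\log^2n$. A *run* of length $j$ is a path made of $j$ passing blocks whose regions are trees obeying this degree bound, and are disjoint except for the sites where consecutive blocks meet.

Let $j\le j_1=\lceil2\log_2n\rceil$, and expose the regions of a run. They have polylogarithmic total size $s$, and the last site is still unexplored. By (F1) and Lemma 11, the conditional expected number of extensions by one block is at most $1/2$. The conditional expected total size of their regions is $O(1)$. So the expected number of runs of length $j$ is at most $n2^{-j}$, and the expected sum of their sizes $s$ is $O(nj2^{-j})$. In particular, with high probability there is no run of length $j_1$.

Call a run *stuck* if exploring from its last site, to the bounded depth needed for one more region, reaches some vertex a second time. The conditional probability of this is $O(s/n)$. Hence the expected number of stuck runs of length $j$ is $O(j2^{-j})$. Given $\epsilon>0$, there is therefore $j_0$ such that, with probability at least $1-\epsilon$ for large $n$, every stuck run has length less than $j_0$.

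On these events, consider a passing cycle longer than a block, and any site $v$ on it. Follow the cycle from $v$, adding blocks for as long as they form a run. We end with a stuck run, possibly of length zero. Thus $v$ is within distance $\ell$ of a cycle of $G$ of length at most $\ell$, where $\ell$ depends only on $j_0,b,t$. The expected number of such sites is bounded. $\square$

**Lemma 13.** *For odd $k\ge3$, the limiting expected number of exact cycles with $k$ sites is $R^k/k$. For almost every exact cycle, the inequalities $c\le a\le A$ are strict.*

*Proof.* Change variables from the $2k$ costs to the $a(u)$ and one $\beta$ at each site. The Jacobian is the determinant of the incidence matrix of an odd cycle, which is $\pm2$. The cycle has $2k$ automorphisms. By (F2) and (12), the mean is $2R^k/(2k)$. The cases of equality have measure zero. $\square$

Call an odd cycle with $k$ sites *certified* if there are $s>0$ and numbers $\tilde a(u)$ with the following properties:

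- $\tilde\beta=\tilde a-c\ge s$ on its edges;
- $\tilde a(u)\le A^-(u)-s$ at its customers;
- at each of its sites, both $r^-(v)$ and $r^+(v)$ are within $s/k$ of the sum of the two values of $\tilde\beta$.

Almost every exact odd cycle is certified once $t$ is large and $J$ is small.

**Lemma 14.** *If there is a certified cycle, then $\mathcal L(\lambda')$ has no integral optimum for any $\lambda'\in J$.*

*Proof.* Suppose that $(x,y)$ is an integral optimum and $(a,\beta)$ is an optimal dual solution. On the cycle put $\delta=\beta-\tilde\beta$, and let $\Delta=\sum_e(x(e)-\frac12)\delta(e)$.

First group the terms by customers. Let $e,e'$ be the cycle edges at $u$. If $x(e)=1$, then $\delta(e)\le\delta(e')$, so $u$ contributes at most $0$. If $u$ uses neither edge, Lemma 5(a) gives $a(u)\ge A^-(u)$. Then $\delta(e),\delta(e')\ge s$, and $u$ contributes at most $-s$.

Now group them by sites. Let $e,e'$ be the cycle edges at $v$. If $v$ is closed, Lemma 5(d) gives $\delta(e)+\delta(e')\le s/k$, so $v$ contributes at least $-s/(2k)$. If $v$ is open, Lemma 5(c) gives $\delta(e)+\delta(e')\ge-s/k$. An unused edge at an open site has $\beta=0$, and hence $\delta\le-s$. So $v$ contributes at least $-s/(2k)$, plus $s$ for each of its unused cycle edges.

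Comparing the two estimates of $\Delta$, every customer of the cycle uses a cycle edge, and every open site of the cycle is used by both of its neighbors. This makes $k$ even, a contradiction. $\square$

**Lemma 15.** *Given $\lambda<\lambda^*$ and $\epsilon>0$, there is an interval $J$ with $\lambda$ in its interior such that the following holds for large $n$. Consider the vertices of $P$ that are optimal for some $\lambda'\in J$. With probability at least $q_1(\lambda)-\epsilon$ they are all integral. With probability at least $1-q_1(\lambda)-\epsilon$ none of them is integral.*

*Proof.* We have

$$\exp\Big(-\sum_{k\ge3,\ k\text{ odd}}R^k/k\Big)=q_1 .$$

By Lemma 12, choose $\ell$ so that both the tail of this series beyond $\ell$, and the probability of a passing cycle with more than $\ell$ sites, are small. Then increase $t$ and shrink $J$, which creates no new passing cycles.

For odd $k\le\ell$, the limiting mean number of passing cycles decreases to $R^k/k$. That of certified cycles is eventually at least $R^k/k$, up to an arbitrarily small error. By (F2), each of these two families of counts is asymptotically a family of independent Poisson variables. If no odd cycle passes, all the vertices considered are integral. If some cycle is certified, none is, by Lemma 14. $\square$

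Lemma 15 proves Theorem 3 for $\lambda<\lambda^*$. The case $\lambda>\lambda^*$ follows from Lemmas 9 and 10.

## 5. TREES

A *switch* is a finite tree $\tau$ whose sites are of two kinds, *inner* sites and *anchors*. Each customer of $\tau$ has degree two. It is either a *link*, joining two inner sites, or it joins an inner site to an anchor. Anchors have degree one.

Color the inner sites with two colors so that the ends of each link differ. Let $\iota(\tau)$ be the absolute difference between the sizes of the color classes. A switch has two *states*. In each state, the anchors and one color class are open. A customer uses its open inner neighbor if it has one, and its anchor otherwise.

Consider the equations

$$a(u)=c(u,v)\ \text{ if $v$ is the anchor of $u$},\qquad \sum_{(u,v)\in\tau}\big(a(u)-c(u,v)\big)=\lambda\ \text{ if $v$ is inner}. \tag{13}$$

The unknowns are $a$ and $\lambda$. After the first equations are eliminated, the matrix is, up to signs, the incidence matrix of a tree with a column of ones appended. Its determinant is $\pm\iota(\tau)$. If $\iota(\tau)\ne0$, let $\lambda(\tau)$ be the resulting value of $\lambda$.

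We call such a switch *certified at depth $t$* if it lies in $G$, if $\beta=a-c>0$ on the edges at its inner sites, and if the tests (8) for $J=\{\lambda(\tau)\}$ force the following:

- $y=1$ at its anchors;
- $x=0$ on all edges outside $\tau$ that meet an inner site or a customer of $\tau$.

**Lemma 16.** *If $\tau$ is certified, then $\lambda(\tau)$ is a breakpoint with jump $\iota(\tau)$. Different certified switches give different breakpoints.*

*Proof.* At $\lambda(\tau)$, the restriction to $\tau$ of any optimum solves the problem on $\tau$ alone, with the anchors open for free. It can be replaced by any other optimum of that problem. The pair $(a,\beta)$ is dual feasible for that problem and complementary to both states, so both states are optimal.

By Lemma 8, the optimal face is the segment joining the two resulting points. Its direction determines $\tau$. $\square$

For a shape $\tau$ with $j$ links and $l$ anchors, in which the inner site $v$ has degree $k_v$, define

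$$\rho_\tau(\lambda)=\frac1{|\mathrm{Aut}\,\tau|}\Big(\frac\mu\theta\Big)^{j}\Big(\frac{\mu\alpha}\theta\Big)^{l}\prod_{v\text{ inner}}e^{-\mu-\lambda}\frac{\lambda^{k_v-1}}{(k_v-1)!}.$$

**Lemma 17.** *Let $J\subset(0,\lambda^*)$ be a compact interval. For each shape $\tau$ with $\iota(\tau)\neq0$, at least $n\int_J\iota(\tau)\rho_\tau\,d\lambda-o(n)$ breakpoints in $J$ come from certified switches of that shape.*

*Proof.* We work in the local limit. Change variables from the costs on $\tau$ to $\lambda$, the $a(u)$, and all but one $\beta$ at each inner site. The Jacobian is $\iota(\tau)$. Now $\lambda$ is a free variable, so the exact values entering $\tau$ from outside exist almost everywhere. Define $A(u)$ from them as in Section 4, and impose four conditions:

1. $\beta>0$ on the edges at inner sites;
2. $a(u)<A(u)$ for each customer of $\tau$;
3. $a_{u'\to v}<c(u',v)$ for each inner site $v$ and each customer $u'$ outside $\tau$;
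4. at each anchor, the savings of the outside customers add up to more than $\lambda$.

As in (12), each customer contributes a factor $d/\theta^2=\mu/\theta$. Each anchor contributes $\alpha$, by (4). An inner site of degree $k$ contributes $e^{-\lambda}\lambda^{k-1}/(k-1)!$ from condition 1, and $e^{-\mu}$ from condition 3. So the measure of these configurations is $\int_J\iota(\tau)\rho_\tau\,d\lambda$.

Since $\tau$ is a finite tree, the bounds inside it converge to the unique solution of (7) with the given outside values. By (13) and conditions 1–4, this solution has $\pi_{v\to u}=\beta(u,v)$ and $a_{u\to v}=a(u)$ on the edges at inner sites. Its prices from the anchors are zero.

For an outside edge $(u,v')$ at a customer of $\tau$, we get

$$a_{u\to v'}\le a(u)<A(u)\le c(u,v')+\pi_{v'\to u}.$$

Together with conditions 3 and 4, this shows that $\tau$ is certified at all large depths. The lemma follows from Fatou's lemma, (F1) and Lemma 16. $\square$

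The next identity shows that these switches account for essentially all of the change in $\sum y$.

**Lemma 18.** *For $\lambda<\lambda^*$,*

$$\sum_\tau\iota(\tau)^2\rho_\tau=-\alpha',\qquad \sum_\tau\iota(\tau)\rho_\tau=-\alpha'q_2 .$$

*Proof.* Regard the individuals of the branching process of Section 1 as inner sites. An individual has $K$ new customers. Each of them is a link to a child with probability $h$, and leads to an anchor with probability $1-h=\alpha/\theta$. The process is finite, because its offspring mean after the root is $h\mu P_{-1}/P_0=R<1$.

The root has $k$ customers with probability $\Pr(K=k,L=k-1)/P_1$. Any other inner site has $k$ new customers with probability $\Pr(K=L=k)/P_0$. Multiply these probabilities, using $h\mu/P_0=\mu/\theta$ for each link. We find that the shape $\tau$, with $N$ inner sites, occurs with probability $N\rho_\tau/P_1$, and that given the shape the root is a uniformly random inner site. Hence

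$$\sum_\tau\iota\rho_\tau=P_1E[|\sigma|/N],\qquad \sum_\tau\iota^2\rho_\tau=P_1E[\sigma^2/N].$$

A uniformly random root gives $E[\sigma\mid\tau]=\iota^2/N$, so the second sum equals $P_1E\sigma$. The root has $h\mu P_0/P_1$ children on average. Therefore

$$P_1E\sigma=P_1-h\mu P_0(1-R+R^2-\cdots)=P_1-\frac{h\mu P_0}{1+R},$$

which is $-\alpha'$ by Lemma 4(a). $\square$

## 6. END OF THE PROOF OF THEOREM 2

By Theorem 1(ii) and bounded convergence, the values of $p$ below $\alpha^*n$ contribute nothing in the limit. A short interval around $\alpha^*$ contributes at most in proportion to its length. So we may assume $\alpha_1>\alpha^*$.

Let $J\subset(0,\lambda^*)$ be a compact interval. By Lemma 8, the points that are optimal for some $\lambda\in J$ form a polygonal path on which $\sum y$ is strictly monotone. The point of this path with $\sum y=p$ is the unique optimum of the relaxation (1)–(3). Every integral point of $P$ is a vertex. So the number of values of $p$ along the path for which the relaxation is integral equals the number $X_J$ of integral vertices on the path.

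By Lemma 6, the total change of $\sum y$ along the path is $n\int_J(-\alpha')\,d\lambda+o(n)$. By Lemmas 17 and 18, for every $\epsilon>0$, finitely many shapes of switches account for all but $\epsilon n+o(n)$ of this change. If all vertices on the path are integral, then every other breakpoint has jump at least one. On that event, therefore,

$$X_J=n\int_J\sum_\tau\iota(\tau)\rho_\tau\,d\lambda+o(n)=n\int_Jq_2\,(-\alpha')\,d\lambda+o(n).$$

If no vertex on the path is integral, then $X_J=0$. In all cases $X_J\le n\int_J(-\alpha')\,d\lambda+o(n)$.

Let $I$ be the interval of values of $\lambda$ that corresponds to $[\alpha_1,\alpha_2]$. By compactness, partition $I$ into finitely many intervals $J$, each contained in an interval given by Lemma 15 on which $q_1$ varies by at most $\epsilon$. For each of them,

$$\frac{E X_J}{n}=\int_J\big(q_1q_2+O(\epsilon)\big)(-\alpha')\,d\lambda+o(1),$$

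where the constant in $O(\epsilon)$ is absolute. By Lemma 6, the values of $p$ met over $I$ differ from those in $[\alpha_1n,\alpha_2n]$ in only $o(n)$ places. Sum over the partition, let $\epsilon\to0$, and change the variable from $\lambda$ to $\alpha$. The expected number of values of $p$ with an integral optimum is $n\int_{\alpha_1}^{\alpha_2}q\,d\alpha+o(n)$, as required. $\square$

## REFERENCES

[1] S. Ahn, C. Cooper, G. Cornuéjols and A. Frieze, *Probabilistic analysis of a relaxation for the k-median problem*, Math. Oper. Res., 13 (1988), pp. 1–31.

[2] D. Aldous, *The ζ(2) limit in the random assignment problem*, Random Structures Algorithms, 18 (2001), pp. 381–418.

[3] D. Aldous and J. M. Steele, *The objective method: probabilistic combinatorial optimization and local weak convergence*, in Probability on Discrete Structures, Springer, 2004, pp. 1–72.

[4] P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar and R. Ward, *Relax, no need to round: integrality of clustering formulations*, arXiv:1408.4045.

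[5] M. Baïou and F. Barahona, *On the linear relaxation of the p-median problem I: oriented graphs*, IBM Research Report RC24396, 2007.

[6] M. Baïou and F. Barahona, *On the integrality of some facility location polytopes*, SIAM J. Discrete Math., 23 (2009), pp. 665–679.

[7] A. Del Pia and M. Ma, *k-median: exact recovery in the extended stochastic ball model*, arXiv:2109.02547.

[8] S. Franz and M. Leone, *Replica bounds for optimization problems and diluted spin systems*, J. Stat. Phys., 111 (2003), pp. 535–564.

[9] B. J. Frey and D. Dueck, *Clustering by passing messages between data points*, Science, 315 (2007), pp. 972–976.

[10] D. Gamarnik, T. Nowicki and G. Swirszcz, *Maximum weight independent sets and matchings in sparse random graphs. Exact results using the local weak convergence method*, Random Structures Algorithms, 28 (2006), pp. 76–106.

[11] S. Janson, T. Łuczak and A. Ruciński, *Random Graphs*, Wiley, 2000.

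[12] C. ReVelle, *Facility siting and integer-friendly programming*, European J. Oper. Res., 65 (1993), pp. 147–158.

[13] S. Sanghavi, D. Shah and A. S. Willsky, *Message passing for maximum weight independent set*, IEEE Trans. Inform. Theory, 55 (2009), pp. 4822–4834.

[14] D. Singer, *Stable orbits and bifurcation of maps of the interval*, SIAM J. Appl. Math., 35 (1978), pp. 260–267.

[15] S. Takabe and K. Hukushima, *Statistical-mechanical analysis of linear programming relaxation for combinatorial optimization problems*, arXiv:1601.04273.
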